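\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\eqd}{\mathrel{\mathop{=}\limits^{\rm d}}}

\begin{document}

\begin{center}
{\bfseries\Large The full Lyapunov spectrum for random matrices\\ with independent isotropic rows}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
For random matrices with independent Gaussian, beta type I or beta type II rows, Forrester and Zhang evaluated the largest Lyapunov exponent and the sum of the exponents. We evaluate every exponent, for arbitrary independent isotropic rows whose lengths have an integrable logarithm. The answer is a single integral for complex or quaternion entries, and a double integral for real entries. In the complex case the exponents are, up to universal constants, expected order statistics of independent random variables. We deduce that in this case every gap in the spectrum is minimised by the uniform Gram ensemble, and exceeds $1-1/N$ times the corresponding gap for $N\times N$ standard Gaussian matrices. For the matrices $I_N+\frac1cX$ with $X$ standard Gaussian, we reduce every exponent to single integrals, for all three number fields.
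\end{abstract}

\section{Introduction}

Let $X$ be an $N\times N$ random matrix, $N\ge2$, with real $(\beta=1)$, complex $(\beta=2)$ or quaternion $(\beta=4)$ entries, and let $X=QR$ be its Gram--Schmidt decomposition. The diagonal entry $r_{kk}$ of $R$ is the distance from the $k$-th column of $X$ to the span of the earlier columns. For a standard Gaussian matrix it is classical that $r_{kk}^2$ has a chi-squared distribution (see e.g.~\cite{Mu82}). This rests on the independence of the columns, and one may ask what takes its place when only the rows are independent.

The question arises in the study of the product $P_m=X_m\cdots X_1$ of independent copies of $X$. Its Lyapunov exponents $\mu_1\ge\dots\ge\mu_N$ are the exponential growth rates of its singular values. Suppose that $\log\|X\|$ and $\log\|X^{-1}\|$ are integrable, and that
\begin{equation}\label{inv}
U^\dagger X^\dagger XU\eqd X^\dagger X
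\end{equation}
for every fixed unitary matrix $U$ over the same number field. By the work of Cohen and Newman \cite{CN84,Ne86} (see \cite{Fo15,FZ} for complex and quaternion entries), one then has
\begin{equation}\label{newman}
\mu_k=\langle\log r_{kk}\rangle,\qquad k=1,\dots,N.
\end{equation}

The average in (\ref{newman}) is still over a whole matrix. For Gaussian matrices with a general row covariance, Forrester \cite{Fo13} evaluated it for all $k$ in the complex case, and Kargin \cite{Ka14} for $k=1$ in all three cases. The first of these results depends on the Harish-Chandra--Itzykson--Zuber integral, which has no comparably simple real or quaternion counterpart \cite{Fo15}. Complete spectra are also known for truncated unitary matrices and for certain complex polynomial ensembles \cite{Fo15,KK16,AV21}. These are invariant under unitary multiplication on both sides.

The work closest to ours is that of Forrester and Zhang \cite{FZ}. Call a random row \emph{isotropic} if its direction is uniform on the sphere and independent of its length. Matrices with independent isotropic rows satisfy (\ref{inv}). In \cite{FZ} the rows are Gaussian, beta type I or beta type II, and the two quantities $\mu_1$ and $\mu_1+\dots+\mu_N$ are computed. A limiting case is the uniform Gram ensemble, whose rows are uniform on the unit sphere. The same paper treats $I_N+\frac1cX$ with $X$ Gaussian. There $\mu_1$ is given as a single integral, and the other exponents through a parameter derivative of a hypergeometric function of matrix argument.

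Our purpose is to remove both the restriction on $k$ and the restriction to particular row distributions. The outcome is simplest for complex entries. If the rows $\mathbf x_j$ of $X=[x_{ja}]$ are independent and isotropic, with $\log|\mathbf x_j|$ integrable, then
\begin{equation}\label{order}
2\mu_k=\Psi(k)+\Big\langle k\text{-th largest of }\log\frac{|x_{11}|^2}{E_1},\dots,\log\frac{|x_{N1}|^2}{E_N}\Big\rangle .
\end{equation}
Here $\Psi$ is the digamma function, and the $E_j$ are standard exponential variables, independent of each other and of $X$. Rows of bounded length, such as those of the beta type I and Gram ensembles, are not mixtures of Gaussians, so (\ref{order}) is not simply an average of a Gaussian formula over the variances.

In Section 2 we determine the distribution of each $r_{kk}$, for arbitrary independent, nonzero isotropic rows and $\beta=1,2,4$. Section 3 contains the main result, Proposition \ref{main}, which gives every $\mu_k$ under the logarithmic moment condition. The integrals are single for $\beta=2,4$ and double for $\beta=1$, whatever $N$ and $k$, and their integrands are built from Laplace transforms of individual rows. For $\beta=2$ we deduce the sharp lower bound on each gap $\mu_k-\mu_{k+1}$. In Section 4 the same method expresses all exponents of $I_N+\frac1cX$ by single integrals.

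Throughout, $\theta=\beta/2$, $(a)_n=\Gamma(a+n)/\Gamma(a)$, $\chi_J$ is the indicator of $J$, and $[\zeta^n]$ extracts a coefficient. The symbol $\gamma_a$ denotes a random variable with probability density function (PDF) $x^{a-1}e^{-x}/\Gamma(a)$, independent of all others present. A \emph{unit Gaussian} matrix has independent real components with PDF $\pi^{-1/2}e^{-x^2}$, so the squared modulus of an entry is distributed as $\gamma_\theta$. For a positive definite $k\times k$ matrix $W$, $\det W$ is the product of its $k$ eigenvalues. In the quaternion case the $2k\times2k$ complex representation of $W$ thus has determinant $(\det W)^2$.

\section{Distribution of the Gram--Schmidt lengths}

\subsection{General formalism}

It is easier to study the ratio $T_k=\gamma_{\theta k}/r_{kk}^2$ than $r_{kk}$ itself. No information is lost, since
\[
\langle r_{kk}^{2\alpha}\rangle=\frac{\Gamma(\theta k)}{\Gamma(\theta k-\alpha)}\langle T_k^{-\alpha}\rangle,\qquad\alpha\in i\mathbb R .
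\]
From now on $W$ is the leading $k\times k$ block of $X^\dagger X$.

\begin{proposition}\label{P1}
Let $X$ be almost surely invertible and satisfy (\ref{inv}). Then $T_k$ has PDF
\begin{equation}\label{p1}
p_k(\tau)=\frac{\tau^{\theta k-1}}{\Gamma(\theta k)}\big\langle(\det W)^\theta e^{-\tau W_{11}}\big\rangle,\qquad\tau>0 .
\end{equation}
For $\beta=1$ and $k\ge2$, the function
\begin{equation}\label{p2}
p_k(s,t)=\frac{2^{k-2}}{(k-2)!}(s-t)(st)^{(k-3)/2}\big\langle\det W\,e^{-sW_{11}-tW_{22}}\big\rangle
\end{equation}
is a PDF on $s>t>0$. If $(s,t)$ has this PDF and $\varphi$ is an independent uniform angle, then
\begin{equation}\label{st}
s\cos^2\varphi+t\sin^2\varphi\eqd T_k,\qquad
st\eqd\frac{\gamma_{k/2}\,\gamma_{(k-1)/2}}{r_{kk}^2\,r_{k-1,k-1}^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $G$ be an independent $k\times q$ unit Gaussian matrix, with $q=1$ for (\ref{p1}) and $q=2$ for (\ref{p2}). Put $V=W^{-1/2}G$. We compute the distribution of $V^\dagger V=G^\dagger W^{-1}G$ in two ways.

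First let $q=1$. The direction of $G$ is independent of $|G|^2\eqd\gamma_{\theta k}$, and the distribution of $W$ is invariant under unitary conjugation. Hence $V^\dagger V\eqd\gamma_{\theta k}(W^{-1})_{kk}$. The Cholesky factor of $W$ is the leading block of $R$, so $(W^{-1})_{kk}=r_{kk}^{-2}$ and $V^\dagger V\eqd T_k$.

For $q=2$ this argument applies to $(V^TV)_{11}$. Orthonormalising the columns of $G$ shows in the same way that $\det V^TV$ is distributed as $\det G^TG\eqd\gamma_{k/2}\gamma_{(k-1)/2}$ times the last principal $2\times2$ minor of $W^{-1}$. That minor is $(r_{kk}r_{k-1,k-1})^{-2}$. The distribution of $V^TV$ is rotation invariant, so its eigenvalues $s>t$ satisfy (\ref{st}).

Second, conditioning on $W$ shows that $V$ has PDF
\[
\pi^{-\theta kq}\big\langle(\det W)^{\theta q}e^{-{\rm Tr}\,V^\dagger WV}\big\rangle .
\]
By the singular value decomposition of $V$ and the invariance of $W$, the trace may be replaced by $|V|^2W_{11}$ for $q=1$, and by $sW_{11}+tW_{22}$ for $q=2$. Polar coordinates now give (\ref{p1}). For $q=2$, the Wishart Jacobian \cite[Ch.~3]{Mu82} sends $\pi^{-k}(dV)$ to $C(s-t)(st)^{(k-3)/2}ds\,dt$. Taking $W=I_k$, and using $s+t$ and $y=st$ as variables, we find
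\[
C^{-1}=\int_0^\infty y^{(k-3)/2}e^{-2\sqrt y}\,dy=2^{2-k}(k-2)!.\qedhere
\]
\end{proof}

The gain is that the determinant occurs to a positive integer power, in (\ref{p1}) for $\beta=2,4$ and in (\ref{p2}) for $\beta=1$. Auxiliary Gaussian vectors, doubled in the real case, and the anticommuting variables used below are familiar from the supersymmetry method. In particular, Recher, Kieburg, Guhr and Zirnbauer \cite{RKGZ} obtained in this way a double integral for the eigenvalue density of real correlated Wishart matrices.

\subsection{Isotropic rows with real or complex entries}

Let the rows of $X$ be independent, isotropic and almost surely nonzero. They need not have the same distribution. Then $X$ is almost surely invertible. Put $\phi_j(\tau)=\langle e^{-\tau|x_{j1}|^2}\rangle$, and define
\begin{align}
f^{(j)}_{il}(\tau)&=\frac{\big\langle|x_{j1}|^{2i}|x_{j2}|^{2l}e^{-\tau|x_{j1}|^2}\big\rangle}{(\theta)_i(\theta)_l}
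&&(\beta=2,4;\ i+l\le\theta),\label{f2}\\
f^{(j)}_{hil}(s,t)&=2^{h+i+l}\big\langle x_{j1}^{2h}x_{j2}^{2i}x_{j3}^{2l}e^{-sx_{j1}^2-tx_{j2}^2}\big\rangle
&&(\beta=1;\ h+i+l\le1).\label{f3}
\end{align}
For $N=2$ the function $f^{(j)}_{001}$ plays no role and may be set to zero.

These averages are finite without any moment assumption. Indeed, let $B$ be the sum of the squares of $2n$ real components of a uniform unit vector. Then $\Pr(B<\varepsilon)=O(\varepsilon^n)$, so $\rho^{2n}\langle e^{-\tau\rho^2B}\rangle$ is bounded in $\rho$. Now condition on the length $\rho$ of the row, and take $n=\theta$ in (\ref{f2}) and $n=1$ in (\ref{f3}). The same bound justifies the termwise averaging below.

\begin{proposition}\label{P2}
Let the rows of $X$ be independent, isotropic and almost surely nonzero. For $\beta=2$ and $1\le k\le N$, with $E_j$ as in (\ref{order}),
\begin{equation}\label{cx}
T_k\eqd k\text{-th smallest of }\ \frac{E_1}{|x_{11}|^2},\dots,\frac{E_N}{|x_{N1}|^2}.
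\end{equation}
For $\beta=1$ and $2\le k\le N$,
\begin{equation}\label{re}
p_k(s,t)=\frac{s-t}4(st)^{(k-3)/2}\,[\xi_1\xi_2\zeta^{k-2}]
\prod_{j=1}^N\Big(f^{(j)}_{000}+\xi_1f^{(j)}_{100}+\xi_2f^{(j)}_{010}+\zeta f^{(j)}_{001}\Big).
\end{equation}
\end{proposition}

\begin{proof}
The Cauchy--Binet formula gives
\[
\det W=\sum_{\iota,\iota'}{\rm sgn}(\iota^{-1}\iota')\prod_{a=1}^kx_{\iota(a),a}\,\overline{x_{\iota'(a),a}},
\]
summed over pairs of injections $\{1,\dots,k\}\to\{1,\dots,N\}$ with the same image. The exponential weights in (\ref{p1}) and (\ref{p2}) factorise over the rows. A row $j$ in the image contributes the weighted average of some $x_{ja}\overline{x_{ja'}}$. Changing the sign of one coordinate shows that this vanishes unless $a=a'$, so only $\iota=\iota'$ survives. The columns absent from the weight all give the same weighted second moment. Thus for $\beta=1$ the average in (\ref{p2}) is $2^{-k}(k-2)!$ times the coefficient in (\ref{re}), which proves that formula. For $\beta=2$ we likewise get
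\begin{equation}\label{cx1}
p_k(\tau)=\sum_{j=1}^N(-\phi_j')\,[\zeta^{k-1}]\prod_{i\ne j}\big(\phi_i+\zeta\tau f^{(i)}_{01}\big).
\end{equation}

For a complex isotropic row, $(|x_{j1}|^2,|x_{j2}|^2)=(Sb,S(1-b))$ with $b$ uniform on $(0,1)$ and independent of $S$. Integration by parts gives
\[
\tau S\int_0^1(1-b)e^{-\tau Sb}\,db=1-\int_0^1e^{-\tau Sb}\,db,
\]
and hence $\tau f^{(j)}_{01}=1-\phi_j$. Since $\phi_j(\tau)=\Pr(E_j/|x_{j1}|^2>\tau)$, the right hand side of (\ref{cx1}) is the density for one of these variables to be at $\tau$ and exactly $k-1$ of the others to be below $\tau$. This is (\ref{cx}).
\end{proof}

\subsection{Isotropic rows with quaternion entries}

For $\beta=4$ we must average $(\det W)^2$. We first do this for Gaussian entries, allowing a mean for use in Section 4.

For $a=1,\dots,k$ let $\psi_a,\eta_a$ be two-component column vectors of anticommuting generators. With $\epsilon=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ set
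\[
A_a=\psi_a^T\epsilon\eta_a,\quad B_a=\psi_a^T\epsilon\psi_a,\quad C_a=\eta_a^T\epsilon\eta_a,\quad
\Theta_a=-\psi_{a1}\psi_{a2}\eta_{a1}\eta_{a2}.
\]
These elements commute. We have $A_a^2=2\Theta_a$ and $B_aC_a=-4\Theta_a$, and the other products of two of $A_a,B_a,C_a$ vanish. Therefore the vector
\[
\mathbf M_a=\Big(A_a,\ \tfrac i2(B_a+C_a),\ \tfrac12(B_a-C_a)\Big)
\]
satisfies $M_a^\mu M_a^\nu=2\delta_{\mu\nu}\Theta_a$. For a polynomial $F$ in three variables, with Laplacian $\Delta F$, Taylor's formula reads
\begin{equation}\label{taylor}
F(\mathbf K+\mathbf M_a)=F(\mathbf K)+\mathbf M_a\cdot\nabla F(\mathbf K)+\Theta_a\,\Delta F(\mathbf K).
\end{equation}
The dot product is bilinear. We write $\mathbf e=(1,0,0)$, and $[\Theta]$ for the coefficient of $\Theta_1\cdots\Theta_k$.

\begin{proposition}\label{P3}
Let $Y$ be the $N\times k$ quaternion matrix with entries $\sqrt{\kappa_{ja}}\,g_{ja}+\sqrt{\lambda_j}\,\delta_{ja}$, where $[g_{ja}]$ is unit Gaussian, $\kappa_{ja},\lambda_j\ge0$, and $\lambda_j=0$ for $j>k$. With $\mathbf K_j=\mathbf e+\sum_a\kappa_{ja}\mathbf M_a$,
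\begin{equation}\label{grass}
\big\langle(\det Y^\dagger Y)^2\big\rangle=[\Theta]\prod_{j=1}^N\Big(\mathbf K_j\cdot\mathbf K_j+\lambda_j\,\mathbf K_j\cdot\mathbf M_j+\lambda_j^2\Theta_j\Big).
\end{equation}
\end{proposition}

\begin{proof}
Represent a quaternion by $x=\left[\begin{smallmatrix}z&w\\-\bar w&\bar z\end{smallmatrix}\right]$, so that $x^T\epsilon=\epsilon x^\dagger$. For row $j$ put $u=\sum_aY_{ja}\psi_a$, $v=\sum_aY_{ja}\eta_a$ and $\Omega_j=u^T\epsilon v$. Then $\sum_j\Omega_j=\sum_{a,b}\psi_a^T\epsilon(Y^\dagger Y)_{ab}\eta_b$. The top coefficient of the exponential of such a bilinear form is a fixed multiple of the determinant of its $2k\times2k$ matrix. Normalising at $Y^\dagger Y=I_k$, we obtain
\begin{equation}\label{expo}
(\det Y^\dagger Y)^2=[\Theta]\prod_{j=1}^Ne^{\Omega_j},\qquad
e^{\Omega_j}=1+u_1v_2-u_2v_1-u_1u_2v_1v_2 .
\end{equation}

The matrix elements of a unit Gaussian quaternion satisfy $\langle g_{\alpha\delta}g_{\alpha'\delta'}\rangle=\epsilon_{\alpha\alpha'}\epsilon_{\delta\delta'}$. Put $(A,B,C)=\sum_a\kappa_{ja}(A_a,B_a,C_a)$. The centred parts $\tilde u,\tilde v$ of $u,v$ then have contractions
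\[
\langle\tilde u_\alpha\tilde v_{\alpha'}\rangle=\epsilon_{\alpha\alpha'}A,\qquad
\langle\tilde u_1\tilde u_2\rangle=B,\qquad\langle\tilde v_1\tilde v_2\rangle=C,
\]
and the means of $u,v$ are $\sqrt{\lambda_j}\,\psi_j$, $\sqrt{\lambda_j}\,\eta_j$. Wick's theorem gives
\[
\langle e^{\Omega_j}\rangle=(1+A)^2-BC+\lambda_j\Big((1+A)A_j-\tfrac12BC_j-\tfrac12CB_j\Big)+\lambda_j^2\Theta_j .
\]
This is the $j$-th factor in (\ref{grass}), and the rows are independent.
\end{proof}

\begin{proposition}\label{P4}
Let the rows of $X$ be independent, isotropic and almost surely nonzero, with $\beta=4$. For $1\le k\le N$,
\begin{equation}\label{qu}
p_k(\tau)=\frac{\tau^{2k-1}}{(2k-1)!}\,\Delta_{\mathbf y}\Delta_{\mathbf z}^{k-1}\prod_{j=1}^N\pi_j(\mathbf y,\mathbf z)\Big|_{\mathbf y=\mathbf z=0},
\end{equation}
where $\mathbf y,\mathbf z\in\mathbb R^3$ and
\[
\pi_j=f^{(j)}_{00}+2f^{(j)}_{10}y_1+2f^{(j)}_{01}z_1+f^{(j)}_{20}|\mathbf y|^2+2f^{(j)}_{11}\,\mathbf y\cdot\mathbf z+f^{(j)}_{02}|\mathbf z|^2 .
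\]
\end{proposition}

\begin{proof}
Split the first $k$ entries of row $j$ into $x=x_{j1}$ and $\mathbf x'=(x_{j2},\dots,x_{jk})$. Let $F$ be a polynomial in their real components, homogeneous of degree $2i$ in $x$ and $2l$ in $\mathbf x'$, with $i+l\le2$. The distribution of $(x,\mathbf x')$, weighted by $e^{-\tau|x|^2}$, is invariant under separate real orthogonal transformations of $x$ and $\mathbf x'$. So is the unit Gaussian distribution. In both cases the integral of $F$ is therefore its mean over the product of the unit spheres, times a constant depending on $F$ only through $i$ and $l$. It follows that
\[
\langle Fe^{-\tau|x|^2}\rangle=f^{(j)}_{il}(\tau)\,\langle F\rangle_{\rm unit\ Gaussian},
\]
the factor being identified by the choice $F=|x_{j1}|^{2i}|x_{j2}|^{2l}$. Terms of odd degree in $x$ or in $\mathbf x'$ average to zero in both cases.

For the centred Gaussian rows of Proposition \ref{P3} with $\kappa_{j1}=\kappa_j'$ and $\kappa_{ja}=\kappa_j$ $(a\ge2)$, and no weight, the corresponding factor is $(\kappa_j')^i\kappa_j^l$. By (\ref{expo}), $(\det W)^2$ has degree at most four in each row. Hence $\langle(\det W)^2e^{-\tau W_{11}}\rangle$ is obtained from that Gaussian average by replacing each $(\kappa_j')^i\kappa_j^l$ with $f^{(j)}_{il}$, including when $i=l=0$. By (\ref{grass}) and (\ref{taylor}) the Gaussian average is
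\[
\Delta_{\mathbf y}\Delta_{\mathbf z}^{k-1}\prod_{j=1}^N|\mathbf e+\kappa_j'\mathbf y+\kappa_j\mathbf z|^2\Big|_{\mathbf y=\mathbf z=0}.
\]
The replacement turns the $j$-th factor into $\pi_j$, and (\ref{p1}) gives (\ref{qu}).
\end{proof}

\section{The full Lyapunov spectrum}

\subsection{Integral formulas}

The right hand sides of (\ref{re}) and (\ref{qu}) are finite sums of products of single-row averages. To find the exponents it remains to integrate them against a logarithm.

\begin{proposition}\label{main}
Let the rows $\mathbf x_j$ of $X$ be independent and isotropic, with each $\log|\mathbf x_j|$ integrable. For $\beta=2$ and $1\le k\le N$, (\ref{order}) holds, or equivalently
\begin{equation}\label{mu2}
2\mu_k=\Psi(k)+\int_0^\infty\bigg(\chi_{\tau<1}-\sum_{l=0}^{k-1}[\zeta^l]\prod_{j=1}^N\Big(\phi_j(\tau)+\zeta\big(1-\phi_j(\tau)\big)\Big)\bigg)\frac{d\tau}\tau .
\end{equation}
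For $\beta=4$ and $1\le k\le N$, with $p_k$ given by (\ref{qu}),
\begin{equation}\label{mu4}
2\mu_k=\Psi(2k)-\int_0^\infty(\log\tau)\,p_k(\tau)\,d\tau .
\end{equation}
For $\beta=1$ and $2\le k\le N$, with $p_k$ given by (\ref{re}),
\begin{equation}\label{mu1}
2\mu_k=\Psi(k/2)-2\iint_{s>t>0}\log\Big(\frac{\sqrt s+\sqrt t}2\Big)\,p_k(s,t)\,ds\,dt .
\end{equation}
The case $k=1$ of (\ref{mu2}) holds for all three values of $\beta$.
\end{proposition}

\begin{proof}
We have $|\det X|=|\det Z|\prod_j|\mathbf x_j|$, with $Z$ from the Gram ensemble. Applying this to a Gaussian matrix shows that $\log|\det Z|$ has all moments finite. The bounds
\[
\max_j|\mathbf x_j|\le\|X\|\le\sqrt N\max_j|\mathbf x_j|,\qquad
\|X\|^{-1}\le\|X^{-1}\|\le\frac{\|X\|^{N-1}}{|\det X|}
\]
then show that $\log\|X^{\pm1}\|$ are integrable. So is $\log r_{kk}$, because $\|X^{-1}\|^{-1}\le r_{kk}\le\|X\|$. Thus (\ref{newman}) applies and gives
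\begin{equation}\label{muT}
2\mu_k=\Psi(\theta k)-\langle\log T_k\rangle .
\end{equation}
For $\beta=4$ this is (\ref{mu4}), and for $\beta=2$ it is (\ref{order}), by (\ref{cx}). The form (\ref{mu2}) follows from
\[
\langle\log T\rangle=\int_0^\infty\big(\Pr(T>\tau)-\chi_{\tau<1}\big)\frac{d\tau}\tau .
\]
Applied to $T=\gamma_1/r_{11}^2$, the same identity gives for every $\beta$
\begin{equation}\label{top}
2\mu_1=\Psi(1)+\int_0^\infty\big(\chi_{\tau<1}-\langle e^{-\tau W_{11}}\rangle\big)\frac{d\tau}\tau ,
\end{equation}
and here $\langle e^{-\tau W_{11}}\rangle=\prod_j\phi_j(\tau)$. Finally,
\[
s\cos^2\varphi+t\sin^2\varphi=\Big|\frac{\sqrt s+\sqrt t}2+\frac{\sqrt s-\sqrt t}2e^{2i\varphi}\Big|^2 ,
\]
so by Jensen's formula the mean of its logarithm over $\varphi$ is $2\log((\sqrt s+\sqrt t)/2)$. With (\ref{st}) and (\ref{muT}) this proves (\ref{mu1}).
\end{proof}

The case $k=1$ is the formula used in \cite{Ka14,FZ}, and in another form in \cite{ZD88}. For complex Gaussian rows, (\ref{mu2}) is an alternative to the determinant formula of \cite{Fo13}.

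\begin{remark}
Section 2 also determines the fluctuations of each exponent. Write $X_mQ_{m-1}=Q_mR_m$, with $Q_0=I_N$. By (\ref{inv}) the $R_m$ are independent copies of $R$, and $P_m=Q_mR_m\cdots R_1$. The $k$-th Gram--Schmidt length $r_k(m)$ of $P_m$ is thus a product of $m$ independent copies of $r_{kk}$. If each $\log|\mathbf x_j|$ is square integrable, then $m^{-1/2}(\log r_k(m)-m\mu_k)$ converges in distribution to a centred Gaussian with variance
\[
\tfrac14\big({\rm Var}\,\log T_k-\Psi'(\theta k)\big).
\]
For Gaussian rows and $k=1$ this variance was computed in \cite{Fo15}. The link with fluctuations of singular values and eigenvalues is given by Reddy \cite{Re16}.
\end{remark}

\subsection{The Gaussian and beta distributions}

We now record the functions (\ref{f2}) and (\ref{f3}) for the three families of \cite{FZ}. The row index is omitted, and both the family and its parameter may change from row to row. Put $n=h+i+l$.

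For a Gaussian row, with PDF proportional to $e^{-|\mathbf x|^2/\kappa}$, the $|x_a|^2$ are independent copies of $\kappa\gamma_\theta$. Hence
\begin{equation}\label{fG}
f_{il}=\frac{\kappa^{i+l}}{(1+\kappa\tau)^{\theta+i}},\qquad
f_{hil}=\frac{\kappa^n}{(1+\kappa s)^{1/2+h}(1+\kappa t)^{1/2+i}} .
\end{equation}

A beta type I row has PDF proportional to $(1-|\mathbf x|^2)^{\theta\nu-1}$ on the unit ball, with $\nu>0$. We include the Gram ensemble as $\nu=0$. With $b=\theta(N+\nu)$, the Dirichlet integral gives $\langle\prod_a|x_a|^{2n_a}\rangle=\prod_a(\theta)_{n_a}/(b)_{\sum n_a}$. Expanding the exponentials,
\[
f_{il}=\frac{{}_1F_1(\theta+i;b+i+l;-\tau)}{(b)_{i+l}},\qquad
f_{hil}=\frac{\Phi_2(\frac12+h,\frac12+i;b+n;-s,-t)}{(b)_n},
\]
where $\Phi_2(a,a';b;x,y)=\sum_{p,q\ge0}\frac{(a)_p(a')_q}{(b)_{p+q}}\frac{x^py^q}{p!\,q!}$ is Humbert's function.

A beta type II row has PDF proportional to $(1+|\mathbf x|^2)^{-\theta N-a}$, with $a>0$. It is a Gaussian row with $\kappa=1/\gamma_a$. Averaging (\ref{fG}) gives, with $U$ the confluent hypergeometric function of the second kind,
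\begin{align*}
f_{il}&=\frac{\Gamma(a+\theta-l)}{\Gamma(a)}\,U(\theta+i,1-a+i+l;\tau),\\
f_{hil}&=\frac1{\Gamma(a)}\int_0^\infty\frac{w^{a-l}e^{-w}\,dw}{(w+s)^{1/2+h}(w+t)^{1/2+i}} .
\end{align*}

\begin{remark}
Two checks are immediate. Summing (\ref{order}) over $k$ removes the ordering. For complex beta type I rows this gives $2\sum_k\mu_k=\sum_j(\Psi(j)-\Psi(N+\nu_j))$, as found in \cite{FZ}. For unit Gaussian quaternion rows, $\pi_j=(1+\tau)^{-2}|\mathbf e+\mathbf y/(1+\tau)+\mathbf z|^2$. Since
\begin{equation}\label{lap}
\Delta|\mathbf K|^{2n}=2n(2n+1)|\mathbf K|^{2n-2}
\end{equation}
in $\mathbb R^3$, (\ref{qu}) becomes the PDF of $\gamma_{2k}/\gamma_{2(N-k+1)}$, in agreement with the classical distribution of $r_{kk}$.
\end{remark}

\subsection{Gaps in the complex case}

For right invariant real or complex ensembles the exponents are known to be distinct, apart from degenerate cases \cite{Re16}. Formula (\ref{order}) lets us find exactly how small the gaps can be when the rows are complex and independent. For comparison, complex standard Gaussian matrices have $\mu_k-\mu_{k+1}=1/(2(N-k))$.

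\begin{proposition}\label{gap}
In the setting of Proposition \ref{main}, let $\beta=2$ and $1\le k<N$. With $\phi(\tau)={}_1F_1(1;N;-\tau)$,
\begin{equation}\label{gapb}
\mu_k-\mu_{k+1}\ \ge\ \frac12\binom Nk\int_0^\infty(1-\phi)^k\phi^{N-k}\frac{d\tau}\tau-\frac1{2k}\ >\ \frac{N-1}{2N(N-k)} .
\end{equation}
The first inequality is an equality if and only if all rows almost surely have the same non-random length, that is, for the Gram ensemble up to scale.
\end{proposition}

\begin{proof}
For the Gram ensemble $\phi_j=\phi$, so by (\ref{mu2}) the middle expression is its gap.

In general $\log(|x_{j1}|^2/E_j)=a_j+Z_j$, where $a_j=\log|\mathbf x_j|^2$ and the $Z_j$ are independent of each other and of the $a_j$. Their common PDF $q$ is the convolution of $(N-1)e^x(1-e^x)^{N-2}\chi_{x<0}$ with $e^{-x-e^{-x}}$. It is positive and continuous, and it is log-concave because convolution preserves log-concavity \cite{Pr73}.

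Fix the $a_j$. Let $H(t)$ be the expected difference between the $k$-th and $(k+1)$-th largest of the numbers $ta_j+Z_j$. By (\ref{order}), $2(\mu_k-\mu_{k+1})+1/k$ is the average of $H(1)$ over the $a_j$, and for the Gram ensemble it equals $H(0)$. We compare the two by the transposition argument familiar from ranking problems \cite{HPS}. The order statistics are Lipschitz in $t$ and ties have probability zero, so
\begin{multline*}
H'(t)=\sum_{i<j}(a_i-a_j)\iint_{x>y}\big(q(x-ta_i)q(y-ta_j)\\
-q(x-ta_j)q(y-ta_i)\big)\,w_{ij}(x,y)\,dx\,dy .
\end{multline*}
Here $w_{ij}>0$ is the probability that $k-1$ of the other $N-2$ numbers lie above $x$ and the rest lie below $y$. If $a_i>a_j$ and $t>0$, the ratio $q(x-ta_i)/q(x-ta_j)$ is nondecreasing in $x$ by log-concavity. It is not constant, since otherwise the PDF $q$ would be periodic. So every term with $a_i\ne a_j$ is positive, and $H(1)>H(0)$ unless all the $a_j$ agree. Independent variables which agree almost surely are constant. This proves the first inequality and its case of equality.

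For the second inequality we show that
\begin{equation}\label{ode}
-\tau\phi'<\frac{N\phi(1-\phi)}{N-1+\phi},\qquad\tau>0 .
\end{equation}
The power series of $\phi$ gives $-\tau\phi'=\tau\phi-(N-1)(1-\phi)$. Thus (\ref{ode}) is equivalent to $\tau<g(\phi)$, where
\[
g(\phi)=\frac{(1-\phi)L}{\phi(N-1+\phi)},\qquad L=(N-1)^2+(2N-1)\phi\ \ge N^2\phi .
\]
The series also shows that the right side of (\ref{ode}) exceeds the left by $\tau^2/(N^3(N+1))+O(\tau^3)$, so (\ref{ode}) holds for small $\tau$. At a first point of equality we would have
\[
\tau\frac d{d\tau}\log\frac{g(\phi)}\tau=\frac{N\phi(1-\phi)}{N-1+\phi}\Big(\frac1{N\phi}-\frac{N(N-1)}{L(N-1+\phi)}\Big)>0 .
\]
This is impossible for a function reaching zero from above, and (\ref{ode}) follows. Now take $\phi$, which decreases from $1$ to $0$, as the variable of integration. We get
\begin{align*}
\binom Nk\int_0^\infty(1-\phi)^k\phi^{N-k}\frac{d\tau}\tau
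&>\binom Nk\int_0^1(1-\phi)^{k-1}\phi^{N-k-1}\Big(1-\frac{1-\phi}N\Big)d\phi\\
&=\frac1k+\frac{N-1}{N(N-k)}.\qedhere
\end{align*}
\end{proof}

The proof relies on the order statistics in (\ref{order}). We do not know whether the Gram ensemble also minimises the gaps for $\beta=1$ or $4$.

\section{Shifted Gaussian matrices}

Consider now the factors $I_N+\frac1cX$, where $c>0$ and the real components of $X$ are independent centred Gaussians with standard deviation $\sigma$. With $\lambda=c^2/2\sigma^2$, such a factor equals $\lambda^{-1/2}Y$, where $Y=\sqrt\lambda\,I_N+G$ and $G$ is unit Gaussian. The rows are no longer isotropic, but $U^\dagger YU\eqd Y$, so (\ref{inv}) holds \cite{ZD88,FZ}. The PDF of $Y$ is bounded by a multiple of that of $\sqrt2\,G$, so $\log\|Y^{\pm1}\|$ are integrable. Hence (\ref{newman}) and Proposition \ref{P1} apply to $Y$.

The length $r_{kk}^2$ is here a scalar Schur complement of a noncentral Wishart matrix; see \cite{SKRT} for chi-squared mixture representations of such quantities. Our approach needs only one polynomial moment. Let $\tilde Y$ be the $N\times k$ matrix with entries $g_{ja}+\sqrt{\lambda_a}\,\delta_{ja}$, and put $d=N-k$ and $\lambda_J=\prod_{a\in J}\lambda_a$. Define $D(\lambda_1,\dots,\lambda_k)$ to be $\langle\det\tilde Y^\dagger\tilde Y\rangle$ for $\beta=1,2$, and $\langle(\det\tilde Y^\dagger\tilde Y)^2\rangle$ for $\beta=4$. The first average is classical (cf.~\cite{dW72}), and the second is of the kind covered by the dualities in \cite{De09,LZ22}. We include a direct evaluation.

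\begin{proposition}\label{PD}
For $\beta=1,2$,
\begin{equation}\label{D12}
D=\sum_{J\subset\{1,\dots,k\}}\theta^{\,l}(d+1)_l\,\lambda_J,\qquad l=k-|J| .
\end{equation}
For $\beta=4$, with the sum over disjoint $I,J\subset\{1,\dots,k\}$,
\begin{equation}\label{D4}
D=\sum_{I,J}2^{|J|}(2d+2l+3)_{|J|}\,(2d+2)_{2l}\,\lambda_I^2\lambda_J,\qquad l=k-|I|-|J| .
\end{equation}
\end{proposition}

\begin{proof}
For $\beta=1,2$ the determinant is the squared length of the exterior product of the columns. Expand this product according to the set $J$ of columns in which the mean is chosen. Different $J$ give uncorrelated terms. The term for $J$ has mean square $\lambda_J$ times the expected Gram determinant of a $(d+l)\times l$ unit Gaussian matrix. By the Cauchy--Binet formula the latter is $\binom{d+l}l\,l!\,\theta^l$, which gives (\ref{D12}).

For $\beta=4$ use (\ref{grass}) with all $\kappa_{ja}=1$, and write $\mathbf K=\mathbf e+\sum_a\mathbf M_a$. The coefficient of $\lambda_I^2\lambda_J$ is
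\[
[\Theta]\ (\mathbf K\cdot\mathbf K)^{d+l}\prod_{a\in I}\Theta_a\prod_{a\in J}\mathbf K\cdot\mathbf M_a .
\]
The factors $\Theta_a$ simply delete the indices in $I$. For $a\in J$ write $\mathbf K=\mathbf K'+\mathbf M_a$. Let $F$ be homogeneous of degree $h$, with coefficients not involving the index $a$. By (\ref{taylor}), the coefficient of $\Theta_a$ in $(\mathbf K\cdot\mathbf M_a)F(\mathbf K)$ is
\[
6F(\mathbf K')+2\,\mathbf K'\cdot\nabla F(\mathbf K')=2(h+3)F(\mathbf K').
\]
Remove the indices in $J$ one at a time. Then $h$ runs from $2d+2l+|J|-1$ down to $2d+2l$, producing the factor $2^{|J|}(2d+2l+3)_{|J|}$. What remains is $\Delta^l|\mathbf K|^{2d+2l}$ at $\mathbf K=\mathbf e$, which is $(2d+2)_{2l}$ by (\ref{lap}).
\end{proof}

\begin{proposition}\label{shift}
Let $\mu_k$ be the Lyapunov exponents for the factors $I_N+\frac1cX$ above. For $\beta=2,4$ and $1\le k\le N$,
\begin{multline}\label{s24}
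2\mu_k=\Psi(\theta k)-\log\lambda-\frac1{\Gamma(\theta k)}\int_0^1\log\Big(\frac u{1-u}\Big)\,u^{\theta k-1}(1-u)^{\theta(d+1)-1}\\
\times e^{-\lambda u}\,D\big(\lambda(1-u),\lambda,\dots,\lambda\big)\,du,
\end{multline}
where the last factor is a polynomial in $u$ of degree $\theta$. For $\beta=1$,
\begin{equation}\label{s11}
2\mu_1=\Psi(N/2)-\log\lambda+\int_0^1(1-u)^{N/2-1}\frac{1-e^{-\lambda u}}u\,du,
\end{equation}
and for $2\le k\le N$,
\begin{equation}\label{s1}
\mu_{k-1}+\mu_k=\Psi(k-1)-\log2\lambda-\int_0^1\log\Big(\frac w{1-w}\Big)h_k(w)\,dw .
\end{equation}
Here, with $x=\lambda(1-2w)$,
\begin{align*}
h_k(w)&=\frac{2^ke^{-\lambda}}{(k-2)!}\,w^{k-2}(1-w)^d\\
&\qquad\times\Big((D_0+\lambda D_1)F_N(x)+\big(xD_1+\lambda^2(1-w)^2D_2\big)F_{N+2}(x)\Big),\\
F_n(x)&=\int_0^1r^{n-1}e^{xr^2}dr=\tfrac1n\,{}_1F_1(n/2;n/2+1;x),\\
D_i&=\sum_{n=0}^{k-2}\binom{k-2}n\lambda^n\,2^{i+n-k}(d+1)_{k-i-n} .
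\end{align*}
\end{proposition}

\begin{proof}
Let $W$ be the leading $k\times k$ block of $Y^\dagger Y$, and put $u=\tau/(1+\tau)$. Completing the square shows that the weight $e^{-\tau W_{aa}}$ has two effects. It contributes the factor $(1-u)^{\theta N}e^{-\lambda u}$. It also replaces column $a$ by $\sqrt{1-u}$ times a column of the same form with $\lambda$ changed to $\lambda(1-u)$. For $\beta=2,4$ it follows that
\[
\big\langle(\det W)^\theta e^{-\tau W_{11}}\big\rangle=(1-u)^{\theta(N+1)}e^{-\lambda u}D\big(\lambda(1-u),\lambda,\dots,\lambda\big).
\]
Substitute this in (\ref{p1}) and (\ref{muT}), change variables to $u$, and subtract $\log\lambda$ for the scale factor. The result is (\ref{s24}).

Now let $\beta=1$. In (\ref{top}) we have $\langle e^{-\tau W_{11}}\rangle=(1-u)^{N/2}e^{-\lambda u}$. Subtracting the case $\lambda=0$, where $\langle\log W_{11}\rangle=\Psi(N/2)$, gives (\ref{s11}).

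For $k\ge2$, weight the first two columns and put $u=s/(1+s)$, $v=t/(1+t)$. By (\ref{D12}), $D(\lambda_1,\lambda_2,\lambda,\dots,\lambda)=D_0+D_1(\lambda_1+\lambda_2)+D_2\lambda_1\lambda_2$. So (\ref{p2}) becomes the PDF
\begin{multline*}
\frac{2^{k-2}}{(k-2)!}(u-v)(uv)^{(k-3)/2}\big((1-u)(1-v)\big)^{(d-1)/2}e^{-\lambda(u+v)}\\
\times\big(D_0+\lambda D_1(2-u-v)+\lambda^2D_2(1-u)(1-v)\big)
\end{multline*}
on $0<v<u<1$. The variables $a=\sqrt{uv}$ and $b=\sqrt{(1-u)(1-v)}$ map this region bijectively onto the triangle $a,b>0$, $a+b<1$. They satisfy $u+v=1+a^2-b^2$ and $(u-v)\,du\,dv=4ab\,da\,db$. The PDF of $(a,b)$ is therefore
\[
\frac{2^k}{(k-2)!}\,a^{k-2}b^d\,e^{-\lambda(1+a^2-b^2)}\big(D_0+\lambda D_1(1-a^2+b^2)+\lambda^2D_2b^2\big).
\]
Set $a=rw$, $b=r(1-w)$ and integrate over $0<r<1$. This shows that $w$ has PDF $h_k$. Since $\sqrt{st}=a/b=w/(1-w)$, (\ref{s1}) follows from the second identity in (\ref{st}) and the duplication formula $\Psi(k/2)+\Psi((k-1)/2)=2\Psi(k-1)-2\log2$.
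\end{proof}

\begin{remark}
In the real case each individual exponent is the alternating sum
\[
\mu_k=(-1)^{k-1}\mu_1+\sum_{l=2}^k(-1)^{k-l}(\mu_{l-1}+\mu_l),
\]
and so is again a single integral over $(0,1)$. For $N=2$, (\ref{s11}) reduces to $2\mu_1=\int_\lambda^\infty e^{-u}\,du/u$, the result of Zanon and Derrida \cite{ZD88}.
\end{remark}

\end{document}
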